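\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Pathwise Lipschitz reparametrization of decision-dependent uncertainty with moving support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic programs whose random vector is uniformly distributed on a compact convex subset of $\R^m$ that moves with the decision. The heat flow map of Kim and Milman writes this vector as a function of the set and of a Gaussian seed. We prove that, for every seed, this function is Lipschitz in the set in two situations. The first is that of sets of constant dimension, with the Hausdorff distance. The constant is then polynomial in $m$ and in the norm of the seed, and linear in the ratio of diameter to inradius. The second is that of polytopes with a fixed constraint matrix and a moving right-hand side, whose dimension may change. For seeds of the typical norm $O(\sqrt m)$, the sampled point moves at most $O(m\sqrt{\log m})$ times as fast as the fastest basic solution, whatever the number of constraints. As a consequence, every bounded linear bilevel program under the neutral belief is an ordinary stochastic program with an explicitly Lipschitz integrand. This gives unbiased gradients at almost every interior decision, and sample size bounds that are polynomial for totally unimodular data.
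\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ and let $S:X\rightrightarrows\R^m$ have nonempty compact convex values. For such a value $K$, let $\iota_K$ be the uniform probability on $K$, relative to its affine hull. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \phi(x):=\int\theta(x,y)\,d\iota_{S(x)}(y).
\end{equation}
It describes a leader who regards all optimal responses $y\in S(x)$ of a follower as equally likely. The model goes back to Mallozzi and Morgan \cite{MM}. Salas and Svensson \cite{SS} developed it as the Bayesian approach to bilevel programming, where $x\mapsto\iota_{S(x)}$ is called the \emph{neutral belief}.

Cotrina, Flores, Salas and Svensson \cite{CFSS} proved that $\phi$ is Lipschitz, for compact $X$ and Lipschitz $\theta$, if $S$ is Lipschitz with values of constant dimension, or if $S$ is the solution map of a bounded linear program. They left open the general computation of the constants and their use in algorithms. Their explicit constant for full-dimensional sets is exponential in $m$ even for balls, and none is given in the linear case.

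For algorithms, a constant for $\phi$ is only part of what is needed. Sample average approximation and pathwise differentiation use the same sample for all decisions, whereas a sample of $\iota_{S(x)}$ need not even belong to $S(x')$. One wants a seed $\xi$ with a fixed law and a function $y(x,\xi)$ such that
\begin{equation}\label{eq:goal}
y(x,\xi)\sim\iota_{S(x)}\ \text{ for every }x,\qquad y(\cdot,\xi)\ \text{ is Lipschitz for every }\xi.
\end{equation}
Then $\phi(x)=\E\,\theta(x,y(x,\xi))$, and the uncertainty no longer depends on the decision. The parametrization theorems built on the Steiner point \cite[Chapter 9]{AF} give the second property but do not prescribe the law. Wasserstein estimates couple two decisions at a time, which in general is not enough (Example~\ref{ex:roots}). In the algorithmic literature, a mean-square form of \eqref{eq:goal} appears as a hypothesis \cite{WCS}.

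We show that a single construction achieves \eqref{eq:goal} in both settings of \cite{CFSS}. Let $T_K$ be the heat flow map of Kim and Milman \cite{KM} from the standard Gaussian measure to $\iota_K$, and put $N=m+1+\|\xi\|^2/4$. Our main results hold for every $\xi\in\R^m$.
\begin{enumerate}
\item[(I)] If $K,K'$ have the same positive dimension, diameter at most $R$ and relative inradius at least $r$, then, with a universal constant $c_0$ (Theorem~\ref{thm:constant}),
\[
\|T_K(\xi)-T_{K'}(\xi)\|\le c_0N^2\log(4N)\,\frac Rr\,d_H(K,K').
\]
\item[(II)] If $K=\{y:By\le b\}$ and $K'=\{y:By\le b'\}$ are nonempty and bounded, of any dimensions, then (Theorem~\ref{thm:poly})
\[
\|T_K(\xi)-T_{K'}(\xi)\|\le5\sqrt{mN\log(4N)}\ \max_I\|B_I^{-1}(b-b')_I\|,
\]
where $B_I$ ranges over the invertible $m\times m$ submatrices of $B$.
\end{enumerate}
The factor $R/r$ in (I) is necessary, and so is the maximum in (II) for systems of two-sided constraints.

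The closest results we know concern the stability of the heat flow map in its target. Chewi, Pooladian and Zhang \cite{CPZ} obtain mean-square and uniform bounds in terms of relative Fisher information, which is infinite when the two targets have different affine hulls. Chewi, Eichinger and Pooladian \cite{CEP} obtain Lipschitz stability in the $2$-Wasserstein distance up to a logarithm, when one target is sufficiently regular. Our targets are more special, but the bounds are Lipschitz, hold seed by seed, and in (II) survive a collapse of the support. Pathwise Lipschitz estimates are also known for reflected paths in a polyhedron \cite{DI}, with constants depending on its geometry.

The proofs rest on one observation. After rescaling, the flow defining $T_K(\xi)$ is a nested family of convex sets, which grows exponentially in all directions at rate at least $1/N$. Each direction therefore passes from very thin to very wide only once, in a time that does not depend on the shape of $K$. In case (II), we show that perturbations can accumulate essentially only during these transitions. This is similar in spirit to the analysis of the central path by Vavasis and Ye \cite{VY}.

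Section~\ref{sec:pre} defines the flow, and Section~\ref{sec:gauss} contains the estimates on Gaussian measures that we need. The main results are proved in Section~\ref{sec:main} and applied to bilevel programming in Section~\ref{sec:bilevel}. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{General notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $d_H$ for the Hausdorff distance, $h_K$ for the support function of $K$, and $\Pi_F$ for the orthogonal projection onto a subspace $F$. A \emph{convex body} is a compact convex set with nonempty interior. The relative inradius of $K$ is the largest radius of a ball of its affine hull contained in $K$. The standard Gaussian measure on $\R^m$ and its density are both denoted by $\gamma$. For $z\in\R^m$ we set
\[
N(z):=m+1+\|z\|^2/4\ \ge2.
\]

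We use two classical facts. The covariance matrix of $\gamma$ conditioned on a convex body is at most $\Id$ \cite{BL}. A nonnegative random variable with a log-concave density has standard deviation at most its mean \cite{BP}. By Pr\'ekopa's theorem, the latter applies to nonnegative affine functions of a log-concave vector.

\subsection{Problem formulation}
Let $K\subset\R^m$ be nonempty, compact and convex. For $\sigma\ge0$ and $\eta\in\R^m$, define
\begin{equation}\label{eq:drift}
a_K(\sigma,\eta):=\frac{\int y\,e^{-\|\sigma y-\eta\|^2/2}\,d\iota_K(y)}{\int e^{-\|\sigma y-\eta\|^2/2}\,d\iota_K(y)}\in K.
\end{equation}
This function is smooth, and $\partial_\eta a_K$ is $\sigma$ times the covariance of the weighted probability in \eqref{eq:drift}. Hence, for each $\xi\in\R^m$, the equation
\begin{equation}\label{eq:flow}
\eta'(\sigma)=a_K(\sigma,\eta(\sigma)),\qquad\eta(0)=\xi,
\end{equation}
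has a unique solution on $[0,\infty)$. We put
\[
T_K^\sigma(\xi):=\frac{\eta(\sigma)-\xi}{\sigma}\in K,\qquad T_K(\xi):=\lim_{\sigma\to\infty}T_K^\sigma(\xi).
\]
Up to a change of time and scale, this is the construction of \cite{KM}. Proposition~\ref{prop:basic} checks that the limit exists and has the right law. Our problem is to bound its variation in $K$ for a fixed $\xi$. For general beliefs, no such bound follows from couplings of pairs.

\begin{example}\label{ex:roots}
For $x$ in the unit circle of $\mathbb C$, let $\beta_x$ be uniform on the two square roots of $x$. Any two measures $\beta_x,\beta_{x'}$ have a coupling with $|y-y'|\le|x-x'|$ surely. Yet their supports have no continuous selection.\hfill$\Diamond$
\end{example}

\section{Some properties of Gaussian measures on convex sets}\label{sec:gauss}

\subsection{Barycenter and covariance}
Let $C$ be a convex body with outer unit normal $\nu$. We write
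\[
\E_C\,g:=\frac1{\gamma(C)}\int_Cg\,d\gamma,\qquad
\E_{\partial C}\,g:=\frac1{\gamma(C)}\int_{\partial C}g\,\gamma\,d\mathcal H^{m-1}.
\]
Let $\bar y=\E_C\,y$ be the Gaussian barycenter, $P$ the corresponding covariance matrix, and $Q:=\Id-P$. Thus $P$ is positive definite and $0\le Q\le\Id$. For Lipschitz $g$ and $z,w\in\R^m$, the divergence theorem gives
\begin{align}
\E_{\partial C}[g\,\ip{\nu}{y-z}]&=\E_C\big[(m-\ip{y}{y-z})\,g+\ip{\nabla g}{y-z}\big],\label{eq:div}\\
\E_{\partial C}[\ip{\nu}{w}(y-\bar y)]&=Qw.\label{eq:Q}
\end{align}

\begin{lemma}\label{lem:gauss}
Let $z\in C$ and $v\in\R^m$. Then:
\begin{enumerate}
\item[(a)] $\|\bar y-z\|\le2\sqrt{N(z)}$.
\item[(b)] $h_C(v)-\ip v{\bar y}\ge\max\big\{\|P^{1/2}v\|,\ (h_C(v)-\ip vz)/N(z)\big\}$.
\item[(c)] $\E_{\partial C}\big[|\ip v{y-\bar y}|\,\ip\nu{y-z}\big]\le3N(z)\min\{1,\diam(C)\}\,\|v\|$.
\item[(d)] If $z+w$ and $z-w$ belong to $C$, then $\|Qw\|\le3N(z)$.
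\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip\nu{y-z}\ge0$ on $\partial C$, and $-\ip y{y-z}=\|z\|^2/4-\|y-z/2\|^2$.

(a) With $g=1$, \eqref{eq:div} gives $\E_C\|y-z/2\|^2\le N(z)$. Also $\|z/2\|\le\sqrt{N(z)}$.

(b) The function $g(y)=h_C(v)-\ip vy$ is affine and nonnegative on $C$. Its standard deviation $\|P^{1/2}v\|$ is therefore at most its mean. Since $\ip{\nabla g}{y-z}=g(y)-g(z)$, \eqref{eq:div} also gives $0\le N(z)\E_C\,g-g(z)$.

(c) With $g(y)=|\ip v{y-\bar y}|$, the right side of \eqref{eq:div} is at most $N(z)\E_C\,g+|\ip v{\bar y-z}|$. Now use $\E_C\,g\le\min\{1,\diam(C)\}\|v\|$ and $\|\bar y-z\|\le\min\{2\sqrt{N(z)},\diam(C)\}$.

(d) Here $|\ip\nu w|\le\ip\nu{y-z}$ on $\partial C$, so the claim follows from \eqref{eq:Q} and (c).
\end{proof}

\subsection{Moving the facets of a polytope}
Let $B\in\R^{p\times m}$ have rows $B_i$ and satisfy $\{y:By\le0\}=\{0\}$. In particular, $B$ has rank $m$. For $b,\delta\in\R^p$ put
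\[
K(b):=\{y:By\le b\},\qquad M_B(\delta):=\max\{\|B_I^{-1}\delta_I\|:\ |I|=m,\ \det B_I\ne0\}.
\]
Let $\mathcal I$ be the family of index sets of linearly independent rows, the empty set included. For $I\in\mathcal I$, let $\Pi_I$ be the projection onto the span of these rows, and let
\[
z_I(\delta):=B_I^\top(B_IB_I^\top)^{-1}\delta_I,\qquad z_\emptyset(\delta):=0.
\]
This is the solution of least norm of $B_Iz=\delta_I$. Extending $I$ to a basis shows that $\|z_I(\delta)\|\le M_B(\delta)$. Moreover, $\Pi_Iz_I(\delta)=z_I(\delta)$ and $z_I(Bw)=\Pi_Iw$.

Call $B$ \emph{normalized} if its rows are distinct unit vectors. In that case, for continuous $g$, the function $b\mapsto\int_{K(b)}g$ is $C^1$ on the open set where $K(b)$ is a body. Indeed, the integral of $g$ over $K(b)\cap\{\ip{B_i}y=b_i\}$ is continuous in $b$ there, since no two constraint hyperplanes coincide, and by Fubini's theorem it is the $i$th partial derivative. Consequently, the derivative in the direction $\delta$ of the Gaussian barycenter of $C=K(b)$ is
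\begin{equation}\label{eq:f}
f_C(\delta):=\E_{\partial C}[\delta(y)\,(y-\bar y)],\qquad\delta(y):=\delta_i\text{ on the $i$th facet}.
\end{equation}

The proof of the next lemma adapts the dimensional reduction formula of Brydges and Imbrie \cite{BI}, and its verification on exponentials \cite{Im}. It also uses the classical expression of weighted least squares solutions as averages of basic solutions (see \cite{BT}).

\begin{lemma}\label{lem:facets}
Let $B$ be normalized and let $C=K(b)$ be a body. Then
\[
|\ip{f_C(\delta)}v|\le M_B(\delta)\,\|Q^{1/2}v\|\qquad\forall\delta\in\R^p,\ \forall v\in\R^m.
\]
\end{lemma}

\begin{proof}
It suffices to show that the linear map $f_C$ is a convex combination $\sum_{I\in\mathcal I}\lambda_Iz_I$. Indeed, \eqref{eq:Q} then gives $Qw=f_C(Bw)=\sum\lambda_I\Pi_Iw$, and so
\[
|\ip{f_C(\delta)}v|\le M_B(\delta)\sum\lambda_I\|\Pi_Iv\|\le M_B(\delta)\Big(\sum\lambda_I\|\Pi_Iv\|^2\Big)^{1/2}=M_B(\delta)\|Q^{1/2}v\|.
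\]

\emph{Step 1: two identities.} Let $G(t)=\prod_{i=1}^pg_i(t_i)$, where $g_i\in C^1([0,\infty))$ and $g_i'$ tends to $0$ at infinity. For $w\in\R^m$ and $U\in\R^{m\times3}$, put $t_i(w)=\ip{B_i}w^2$ and $t_i(U)=\|U^\top B_i\|^2$. With $\partial_I=\prod_{i\in I}\partial_i$, define
\[
\omega_I:=\pi^{-m}\det(B_IB_I^\top)\int_{\R^{m\times3}}(-1)^{|I|}\,\partial_IG(t(U))\,e^{-\mathrm{tr}(U^\top U)}\,dU.
\]
We claim that
\begin{align}
\int_{\R^m}G(t(w))\,e^{-\|w\|^2}dw&=\sum_{I\in\mathcal I}\omega_I,\label{eq:id1}\\
-2\int_{\R^m}w\sum_i\delta_i\ip{B_i}w\,\partial_iG(t(w))\,e^{-\|w\|^2}dw&=\sum_{I\in\mathcal I}\omega_I\,z_I(\delta).\label{eq:id2}
\end{align}
All terms are multilinear in $(g_1,\dots,g_p)$. Because of the Gaussian weights, they are continuous for the norms $|g_i(0)|+\|g_i'\|_\infty$. By the Stone--Weierstrass theorem, applied to $g_i'$, we may thus assume that $g_i(t)=e^{-\alpha_it}$ with $\alpha_i\ge0$.

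Put $\Delta=\mathrm{diag}(\alpha)$, $H=\Id+B^\top\Delta B$ and $\alpha^I=\prod_{i\in I}\alpha_i$. The left sides of \eqref{eq:id1} and \eqref{eq:id2} are $\pi^{m/2}(\det H)^{-1/2}$ times $1$ and $H^{-1}B^\top\Delta\delta$, respectively, while
\[
\omega_I=\pi^{m/2}(\det H)^{-3/2}\,\alpha^I\det(B_IB_I^\top).
\]
Sylvester's identity and the expansion in principal minors give, for $v\in\R^m$,
\[
\det\big(\Id+B^\top\Delta(B+\varepsilon\delta v^\top)\big)=\sum_{I\in\mathcal I}\alpha^I\det\big((B_I+\varepsilon\delta_Iv^\top)B_I^\top\big).
\]
Dependent sets contribute nothing, since for them $B_I^\top$ has a kernel. The value at $\varepsilon=0$ yields \eqref{eq:id1}, and the derivative at $\varepsilon=0$ yields \eqref{eq:id2}.

\emph{Step 2: smoothing.} For $\tau>0$ let $V(s)=\log(1+e^{\tau s})$, and let $\mu_\tau$ be the probability with density proportional to $\gamma(y)\prod_ie^{-V(\ip{B_i}y-b_i)}$. The derivative of its mean with respect to $b$ is
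\[
f_\tau(\delta)=\mathrm{Cov}_{\mu_\tau}\Big(y,\ \sum_i\delta_iV'(\ip{B_i}y-b_i)\Big).
\]
The product in the density is the probability that $y\in K(b+\zeta/\tau)$, where $\zeta$ has independent logistic coordinates. The functions $b'\mapsto\int_{K(b')}d\gamma$ and $b'\mapsto\int_{K(b')}y\,d\gamma$ are Lipschitz on $\R^p$ and $C^1$ near $b$. Their mollifications therefore converge at $b$ together with their derivatives, and $f_\tau\to f_C$ as $\tau\to\infty$. So it suffices to show that $f_\tau\in\mathrm{conv}\{z_I:I\in\mathcal I\}$.

\emph{Step 3: symmetrization.} Write two independent samples of $\mu_\tau$ as $x+w$ and $x-w$, and put $s_i=\ip{B_i}x-b_i$. Then
\[
f_\tau(\delta)=\E\Big[w\sum_i\delta_i\big(V'(s_i+\ip{B_i}w)-V'(s_i-\ip{B_i}w)\big)\Big].
\]
Given $x$, the density of $w$ is proportional to $G(t(w))e^{-\|w\|^2}$, with
\[
g_i(t)=e^{-V(s_i+\sqrt t)-V(s_i-\sqrt t)}=\big(1+e^{2\tau s_i}+2e^{\tau s_i}\cosh(\tau\sqrt t)\big)^{-1}.
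\]
These functions satisfy the assumptions of Step 1. They are positive and decreasing, so all $\omega_I$ are nonnegative. Also $V'(s_i+r)-V'(s_i-r)=-2r\,g_i'(r^2)/g_i(r^2)$. By \eqref{eq:id1} and \eqref{eq:id2}, the conditional expectation given $x$ equals $\sum\omega_Iz_I(\delta)/\sum\omega_I$. The weights do not depend on $\delta$, and averaging over $x$ finishes the proof.
\end{proof}

\subsection{The flow as a growing convex set}
Fix a convex body $K$ and a seed $\xi$. In the logarithmic time $u=\log\sigma\in\R$, consider
\[
C_u:=\sigma K-\eta(\sigma),\qquad D_u:=C_u+\xi=\sigma\big(K-T_K^\sigma(\xi)\big).
\]
Note that $-\xi\in C_u$. Let $\bar y_u,P_u,Q_u$ be the objects associated with $C_u$. The change of variables $y\mapsto\sigma y-\eta$ in \eqref{eq:drift} shows that, along the flow,
\begin{equation}\label{eq:dictionary}
\bar y_u=\sigma a_K-\eta,\qquad P_u=\sigma\,\partial_\eta a_K.
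\end{equation}

The following properties are essentially known; see \cite{KM}, and \cite{MS} for (c). We include a proof that covers lower-dimensional sets.

\begin{proposition}\label{prop:basic}
Let $K\subset\R^m$ be nonempty, compact and convex.
\begin{enumerate}
\item[(a)] $T_K(\xi)$ exists for every $\xi$, and $\|T_K(\xi)-T_K^\sigma(\xi)\|\le2\sqrt{N(\xi)}/\sigma$.
\item[(b)] $T_{OK+z}(O\xi)=OT_K(\xi)+z$ for every orthogonal $O$ and $z\in\R^m$. If $K$ lies in a subspace $L$, then $T_K(\xi)$ is given by the same construction in $L$, with seed $\Pi_L\xi$.
\item[(c)] $T_K$ is $\diam(K)$-Lipschitz.
\item[(d)] If $\xi\sim\gamma$, then $T_K(\xi)\sim\iota_K$.
\item[(e)] If compact convex sets $K_j$ are uniformly bounded and $\iota_{K_j}\to\iota_K$ weakly, then $T_{K_j}\to T_K$ pointwise.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (b) holds for $T_K^\sigma$ by \eqref{eq:drift} and \eqref{eq:flow}. Hence for (a) and (c) we may assume that $K$ is a body, the case of a point being trivial.

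By \eqref{eq:dictionary}, $\partial_\sigma T_K^\sigma=(\bar y_u+\xi)/\sigma^2$. So (a) follows from Lemma~\ref{lem:gauss}(a), and (b) passes to the limit. With $R=\diam(K)$ we have $\|\partial_\eta a_K\|\le\min\{\sigma R^2/4,1/\sigma\}$. Gronwall's inequality gives $\|\partial_\xi\eta(\sigma)\|\le e^{1/2}\sigma R/2$ for $\sigma\ge2/R$, which proves (c).

For (d), let $Y\sim\iota_K$ and $W\sim\gamma$ be independent. Since $\E[Y\mid\sigma Y+W]=a_K(\sigma,\sigma Y+W)$, the law of $\sigma Y+W$ solves the continuity equation with velocity $a_K$ and initial value $\gamma$. The velocity is bounded, and Lipschitz in space on bounded time intervals, so this law is the image of $\gamma$ under the flow \cite[Section 8.1]{AGS}. Thus $\eta(\sigma)/\sigma$ has the law of $Y+W/\sigma$, and we let $\sigma\to\infty$.

In (e), $a_{K_j}\to a_K$ pointwise, with common bounds and common Lipschitz constants in $\eta$. Hence $T_{K_j}^\sigma\to T_K^\sigma$ for each $\sigma$, and the uniform estimate in (a) applies.
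\end{proof}

\begin{lemma}\label{lem:growth}
Let $K$ be a convex body and $N=N(\xi)$. For every $v\in\R^m$,
\begin{equation}\label{eq:speed}
h_{D_u}(v)=\int_{-\infty}^u\big(h_{C_s}(v)-\ip v{\bar y_s}\big)\,ds\ \ge\ \int_{-\infty}^u\|P_s^{1/2}v\|\,ds.
\end{equation}
Moreover, $D_{u'}\supseteq e^{(u'-u)/N}D_u$ whenever $u'\ge u$.
\end{lemma}

\begin{proof}
The quantity $h_{D_u}(v)=\sigma h_K(v)-\ip v{\eta(\sigma)-\xi}$ tends to $0$ as $u\to-\infty$. By \eqref{eq:flow} and \eqref{eq:dictionary}, its derivative in $u$ is $h_{C_u}(v)-\ip v{\bar y_u}$. Lemma~\ref{lem:gauss}(b) with $z=-\xi$ bounds this derivative from below by $\|P_u^{1/2}v\|$ and by $h_{D_u}(v)/N$. Integrating gives both claims.
\end{proof}

\section{Lipschitz continuity of the parametrization}\label{sec:main}

Throughout this section, $\xi$ is fixed and $N=N(\xi)$. Both theorems use the same linear equation. Let $B$ be normalized, and suppose that $K(b+t\delta)$ is a body for $t\in[0,1]$. The drift \eqref{eq:drift} is then $C^1$ in $(t,\sigma,\eta)$, so the solution of \eqref{eq:flow} is $C^1$ in $t$. For fixed $t$, each $C_u$ is a polytope with matrix $B$, and the change of variables behind \eqref{eq:dictionary} gives $\partial_ta_{K(b+t\delta)}=f_{C_u}(\delta)$. Therefore
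\[
Z(u):=\partial_tT^\sigma_{K(b+t\delta)}(\xi)=\partial_t\eta(\sigma)/\sigma
\]
satisfies
\begin{equation}\label{eq:linear}
Z'(u)=-Q_uZ(u)+f(u),\qquad f(u):=f_{C_u}(\delta).
\end{equation}
Also, $Z$ is bounded as $u\to-\infty$, because $\partial_t\eta(\sigma)=O(\sigma)$. After integrating in $t$ and letting $\sigma\to\infty$, any bound on $\|Z\|$ that is uniform in $t$ and $u$ becomes a bound on $\|T_{K(b+\delta)}(\xi)-T_{K(b)}(\xi)\|$.

\subsection{The case of constant dimension}

\begin{theorem}\label{thm:constant}
There is a universal constant $c_0$ with the following property. If $K,K'\subset\R^m$ are compact convex sets of the same positive dimension, with diameter at most $R$ and relative inradius at least $r>0$, then for every $\xi\in\R^m$,
\[
\|T_K(\xi)-T_{K'}(\xi)\|\le c_0\,N^2\log(4N)\,\frac Rr\,d_H(K,K').
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the linear equation.} Consider \eqref{eq:linear} for a full-dimensional polytope of diameter at most $R$ and inradius at least $r$, and put $\Theta=\|\delta\|_\infty R/r$. If $C_u$ contains a ball with center $z$ and radius $\rho$, then $\ip\nu{y-z}\ge\rho$ on $\partial C_u$. By \eqref{eq:f} and Lemma~\ref{lem:gauss}(c),
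\begin{equation}\label{eq:ball}
\|f(u)\|\le3N(z)\min\{1,\sigma R\}\,\|\delta\|_\infty/\rho.
\end{equation}
The set $C_u$ contains $-\xi$ and a ball of radius $\sigma r$, and its diameter is at most $\sigma R$. Shrinking this ball towards $-\xi$ if $\sigma R>1$, we find a ball in $C_u$ with $\rho=\frac rR\min\{1,\sigma R\}$ and $\|z+\xi\|\le1$. For this ball $N(z)\le2N$, so $\|f(u)\|\le6N\Theta$ for all $u$.

With the same center $z$, Lemma~\ref{lem:gauss}(b) gives $h_{C_u}(v)-\ip v{\bar y_u}\ge\rho/(2N)$ for unit $v$. Let $u_0=-\log R$. By \eqref{eq:speed}, $D_{u_0}$ contains the ball of radius $r/(2NR)$ about the origin. Lemma~\ref{lem:growth} and \eqref{eq:ball}, now with $z=-\xi$, give
\[
\|f(u)\|\le6N\Theta\,\min\{1,Ne^{-(u-u_0)/N}\}\qquad\text{for }u\ge u_0.
\]
For $u\le u_0$ we have $Q_u\ge\frac34\Id$, and hence $\|Z(u)\|\le8N\Theta$. For later times we use only $Q_u\ge0$, and get
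\[
\|Z(u)\|\le8N\Theta+\int_{u_0}^\infty\|f\|\le\big(8N+6N^2(1+\log N)\big)\Theta\le8N^2\log(4N)\,\Theta.
\]

\emph{Step 2: convex bodies.} Let $K,K'$ be bodies. Take as rows of $B$ the first $p$ terms of a dense sequence of distinct unit vectors, with $p$ so large that $\max_i\ip{B_i}v\ge\frac23\|v\|$ for all $v$. Put $b_i=h_K(B_i)$ and $\delta_i=h_{K'}(B_i)-b_i$, so that $\|\delta\|_\infty\le d_H(K,K')$.

The polytope $K(b+t\delta)$ is circumscribed about $(1-t)K+tK'$. It thus has inradius at least $r$. It also lies within distance $3R/2$ of any point of $(1-t)K+tK'$, so its diameter is at most $3R$. Apply Step 1 and let $p\to\infty$. As $K(b)$ and $K(b+\delta)$ decrease to $K$ and $K'$, Proposition~\ref{prop:basic}(e) gives the claim with constant $24$.

\emph{Step 3: lower dimension.} Translate $K$ and $K'$ by two vectors at distance at most $d_H(K,K')$, so that both contain $0$. This changes $T_K-T_{K'}$ by at most $d_H(K,K')$, and the new Hausdorff distance $d$ is at most twice the old one.

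Let $L,L'$ be the spans of the two sets. Each point of $K$ is within $d$ of $L'$, so each unit vector of $L$ is within $d/r$ of $L'$. Rotate each principal vector of $L$ onto the corresponding one of $L'$, inside the plane that they span, and fix the orthogonal complement of these planes. Since $2\sin(\vartheta/2)\le\sqrt2\sin\vartheta$ on $[0,\pi/2]$, the resulting orthogonal map $O$ satisfies
\[
OL=L',\qquad\|O-\Id\|\le\sqrt2\,d/r,\qquad\|Oy-y\|\le\sqrt2\,\mathrm{dist}(y,L')\quad\forall y\in L.
\]
Hence $d_H(OK,K')\le3d$, and Proposition~\ref{prop:basic}(b),(c) gives
\[
\|T_{OK}(\xi)-T_K(\xi)\|=\|OT_K(O^\top\xi)-T_K(\xi)\|\le\sqrt2\,d+\sqrt2\,\|\xi\|\,Rd/r.
\]
We conclude by applying Step 2 to $OK$ and $K'$ inside $L'$.
\end{proof}

The next example, modeled on \cite[Example 2.6]{CFSS}, shows that no other construction has a better dependence on $R/r$.

\begin{example}
For $r\le1/4$, let $K=[0,1]\times[0,2r]$ and $K'=\mathrm{conv}(K\cup\{(1,4r)\})$. Both sets have inradius at least $r$ and diameter at most $2$, and $d_H(K,K')\le2r$. Their centroids have first coordinates $1/2$ and $5/9$. So every coupling of $\iota_K$ and $\iota_{K'}$ has mean displacement at least $d_H(K,K')/(36r)$.\hfill$\Diamond$
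\end{example}

\subsection{Polytopes of variable dimension}
When the dimension changes, the ratio $R/r$ is unbounded. We therefore need an estimate for the linear equation that does not depend on the shape of the set.

\begin{proposition}\label{prop:stability}
Let $K$ be any convex body and $M\ge0$. Let $Z:\R\to\R^m$ be $C^1$ and bounded as $u\to-\infty$. Suppose that $Z'=-Q_uZ+f(u)$, where
\[
|\ip{f(u)}v|\le M\|Q_u^{1/2}v\|\qquad\forall u\in\R,\ \forall v\in\R^m.
\]
Then $\|Z(u)\|\le5M\sqrt{mN\log(4N)}$ for every $u$.
\end{proposition}

\begin{proof}
We have $\|f\|\le M$ and, at every time,
\begin{equation}\label{eq:energy}
(\|Z\|^2)'\le-2\|Q_u^{1/2}Z\|^2+2M\|Q_u^{1/2}Z\|\le M^2/2.
\end{equation}
We will need \eqref{eq:energy} only on a set of times of controlled length.

\emph{Step 1: transitions and gaps.} Let $\Sigma_u=D_u\cap(-D_u)$, and let $g_u$ be its support function. The last integral in \eqref{eq:speed} is the support function of a symmetric convex body. This body lies in $D_u$, and hence in $\Sigma_u$. So Lemma~\ref{lem:growth} gives
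\begin{equation}\label{eq:g}
g_u(v)\ge\int_{-\infty}^u\|P_s^{1/2}v\|\,ds,\qquad g_{u'}\ge e^{(u'-u)/N}g_u\quad(u'\ge u).
\end{equation}
Since $D_u$ varies continuously and has $0$ in its interior, $g_u$ is a norm that depends continuously on $u$. By Lemma~\ref{lem:gauss}(d) with $z=-\xi$,
\begin{equation}\label{eq:wide}
\|Q_uw\|\le3N\qquad\forall w\in\Sigma_u.
\end{equation}
Consider the widths
\[
s_j(u):=\min_{\dim G=m-j+1}\ \max_{v\in G,\,\|v\|=1}g_u(v),\qquad j=1,\dots,m.
\]
They are continuous, and satisfy $s_1\ge\dots\ge s_m>0$ and $s_j(u')\ge e^{(u'-u)/N}s_j(u)$ for $u'\ge u$. Put
\[
\Lambda:=(4N)^5,\qquad\varepsilon:=1/(6N).
\]
Each set $\{u:\Lambda^{-1}<s_j(u)<\Lambda\}$ is an interval of length at most $2N\log\Lambda$, which we call a \emph{transition}. The complement of the $m$ transitions consists of at most $m+1$ closed intervals, which we call \emph{gaps}.

\emph{Step 2: a fixed splitting on each gap.} Take a gap with endpoints $\alpha\le\beta$. There is $k\in\{0,\dots,m\}$ such that, throughout the gap, $s_j\ge\Lambda$ for $j\le k$ and $s_j\le\Lambda^{-1}$ for $j>k$. The endpoint $\alpha$ is finite if $k>0$, and $\beta$ is finite if $k<m$.

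Choose a subspace $G$ of dimension $m-k$ with $g_\beta\le\Lambda^{-1}$ on its unit sphere, taking $G=\{0\}$ if $k=m$. Let $F=G^\perp$. We claim that
\begin{equation}\label{eq:split}
\int_\alpha^\beta\|P_u\Pi_G\|\,du\le\varepsilon,\qquad\int_\alpha^\beta\|Q_u^{1/2}\Pi_F\|\,du\le\varepsilon.
\end{equation}
Summing \eqref{eq:g} over an orthonormal basis of $G$ and using $P_u\le\Id$, we bound the first integral by $m/\Lambda\le\varepsilon$.

For the second, we may assume $k>0$. Let $w\in F$ be a unit vector. Testing the definition of $s_k(\alpha)$ on $G+\R w$ gives $\Lambda\le g_\alpha(w)+\Lambda^{-1}$. By \eqref{eq:g}, on the gap,
\[
g_u(w)\ge\ell(u):=\tfrac12\Lambda\,e^{(u-\alpha)/N}.
\]
As $w$ is arbitrary, $\Pi_F\Sigma_u$ contains the ball of radius $\ell(u)$ of $F$. On the other hand, $\Pi_G\Sigma_u$ lies in the unit ball. So for each unit $w\in F$ there is $w'\in G$ with $\|w'\|\le1$ and $\ell(u)w+w'\in\Sigma_u$. By \eqref{eq:wide},
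\[
\|Q_u^{1/2}w\|^2\le\|Q_uw\|\le\frac{3N+1}{\ell(u)}\le\frac{7N}\Lambda\,e^{-(u-\alpha)/N}.
\]
The second integral is thus at most $2N\sqrt{7N/\Lambda}\le\varepsilon$, which proves \eqref{eq:split}.

\emph{Step 3: crossing a gap.} Fix $\bar u\in\R$ and let $Z^*:=\max\{M,\sup_{u\le\bar u}\|Z(u)\|\}$, which is finite. For $u\le\bar u$ in the gap,
\[
\|(\Pi_FZ)'\|\le2Z^*\|Q_u^{1/2}\Pi_F\|,\qquad(\Pi_GZ)'=-\Pi_GZ+\Pi_GP_uZ+\Pi_Gf.
\]
By \eqref{eq:split} and variation of constants,
\begin{align*}
\|\Pi_FZ(u)\|&\le\|\Pi_FZ(\alpha)\|+2\varepsilon Z^*,\\
\|\Pi_GZ(u)\|&\le\max\{\|\Pi_GZ(\alpha)\|,M\}+\varepsilon Z^*.
\end{align*}
Hence, however long the gap is,
\begin{equation}\label{eq:cross}
\|Z(u)\|\le\sqrt{\|Z(\alpha)\|^2+M^2}+3\varepsilon Z^*.
\end{equation}
On the first gap we have $\alpha=-\infty$ and $G=\R^m$. Since $Z$ is bounded there, \eqref{eq:cross} holds with $Z(\alpha)$ replaced by $0$.

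\emph{Step 4: conclusion.} Use \eqref{eq:cross} on the gaps and \eqref{eq:energy} on the transitions, whose total length is at most $2mN\log\Lambda$. The maps $s\mapsto\sqrt{s^2+a}$, $a\ge0$, are increasing and $1$-Lipschitz on $[0,\infty)$, so the errors $3\varepsilon Z^*$ simply add. We obtain
\[
Z^*\le M\sqrt{m+1+mN\log\Lambda}+3(m+1)\varepsilon Z^*.
\]
The last term is at most $Z^*/2$, and $m+1+mN\log\Lambda\le6mN\log(4N)$. Since $2\sqrt6<5$ and $\bar u$ is arbitrary, the result follows.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $B\in\R^{p\times m}$ satisfy $\{y:By\le0\}=\{0\}$. For all $b,b'$ such that $K(b)$ and $K(b')$ are nonempty, and for every $\xi\in\R^m$,
\[
\|T_{K(b)}(\xi)-T_{K(b')}(\xi)\|\le\kappa(\xi)\,M_B(b'-b),\qquad\kappa(\xi):=5\sqrt{mN\log(4N)}.
\]
\end{theorem}

\begin{proof}
We may delete zero rows and rescale the others to unit length, since this changes neither the polytopes nor $M_B$. Put $\delta=b'-b$.

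Suppose first that $K(b)$ and $K(b')$ are bodies. Then so is $K(b+t\delta)$ for $t\in[0,1]$. If $B$ is normalized, the claim follows from \eqref{eq:linear}, Lemma~\ref{lem:facets} and Proposition~\ref{prop:stability}. If rows are repeated, split $[0,1]$ into finitely many intervals on each of which one fixed copy of each row has the smallest right-hand side. Deleting the other copies does not increase $M_B$, and the estimates on these intervals add up.

In general, we apply this to $b+\varepsilon\mathbf1$ and $b'+\varepsilon\mathbf1$. By Proposition~\ref{prop:basic}(e), it remains to see that $\iota_{K(b+\varepsilon\mathbf1)}\to\iota_{K(b)}$ weakly as $\varepsilon\downarrow0$. This is a case of the continuity result of \cite{SS}, and we give a direct argument.

Translate so that $0$ is in the relative interior of $K(b)$. Let $L$ be the span of $K(b)$ and $I=\{i:b_i=0\}$. The rows in $I$ are orthogonal to $L$. The set
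\[
K_2=\{y_2\in L^\perp:B_Iy_2\le\mathbf1\}
\]
has interior in $L^\perp$. It is bounded, because small multiples of a recession direction would belong to $K(b)$. Write $y=y_1+\varepsilon y_2$ with $(y_1,y_2)\in L\times L^\perp$. In these coordinates the sets $K(b+\varepsilon\mathbf1)$, $\varepsilon\le1$, are uniformly bounded, and their indicators converge almost everywhere to that of $K(b)\times K_2$. Dominated convergence finishes the proof.
\end{proof}

\begin{example}
Let $B$ consist of the rows of $B'$ and $-B'$, where $B'$ is any matrix of rank $m$. Let $\delta=(\delta',-\delta')$, and let $I$ attain the maximum in $M_{B'}(\delta')=M_B(\delta)$. Choose $b$ to impose $B'_Iy=0$, with all other right-hand sides large. Then $K(b)$ and $K(b+\delta)$ are two points at distance $M_B(\delta)$. So, for every system of two-sided constraints and every such shift, Theorem~\ref{thm:poly} is within the factor $\kappa(\xi)$ of the best bound, uniform in $b$, that any selection can satisfy.\hfill$\Diamond$
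\end{example}

\section{Applications to bilevel programming}\label{sec:bilevel}

\subsection{Exact solutions of a linear lower level}
Assume that $\{(x,y)\in\R^n\times\R^m:Ax+By\le b\}$ is nonempty and bounded, and let $X$ be its projection onto $\R^n$. Define
\[
S(x):=\argmin_y\{c^\top y:Ax+By\le b\},\qquad\chi:=\max\{\|B_I^{-1}A_I\|:\ |I|=m,\ \det B_I\neq0\}.
\]

\begin{theorem}\label{thm:bilevel}
For every $x\in X$, the vector $y(x,\xi):=T_{S(x)}(\xi)$ has law $\iota_{S(x)}$ when $\xi\sim\gamma$. For all $x,x'\in X$ and $\xi\in\R^m$,
\[
\|y(x,\xi)-y(x',\xi)\|\le\kappa(\xi)\,\chi\,\|x-x'\|.
\]
The constant depends on neither $b$ nor $c$, and $\|\kappa\|_{L^2(\gamma)}=O\big(m\sqrt{\log(2m)}\big)$.
\end{theorem}

\begin{proof}
The law is given by Proposition~\ref{prop:basic}(d). The dual feasible set $\{\lambda\ge0:B^\top\lambda=-c\}$ does not depend on $x$, and the dual objective is affine in $x$. Hence $[x,x']$ splits into finitely many closed segments, on each of which one dual vertex is optimal. If $J$ is the support of that vertex, complementary slackness gives, for $z$ in the segment,
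\[
S(z)=\{y:\ By\le b-Az,\ -B_Jy\le-(b-Az)_J\}.
\]
The added rows are negatives of existing ones, as are their right-hand sides. They therefore create no new basic solutions. Theorem~\ref{thm:poly} gives the constant $\kappa(\xi)\chi$ on each segment, and we add the estimates. The last claim follows from $\log(4N)\le\log(4m)+N/m$ and $\E\,N(\xi)^2=O(m^2)$.
\end{proof}

\subsection{Gradients and sample average approximation}
Suppose that $|\theta(x,y)-\theta(x',y')|\le L_\theta(\|x-x'\|+\|y-y'\|)$, and put
\[
\Phi(x,\xi):=\theta(x,T_{S(x)}(\xi)).
\]

\begin{corollary}\label{cor:saa}
Let $X\subset\R^n$ be compact, and assume one of the following.
\begin{enumerate}
\item $S$ is $L_S$-Lipschitz, and its values are compact and convex, of the same positive dimension, with diameter at most $R$ and relative inradius at least $r$. Put $L(\xi)=c_0N(\xi)^2\log(4N(\xi))L_SR/r$.
\item $X$ and $S$ are as in Theorem~\ref{thm:bilevel}. Put $L(\xi)=\kappa(\xi)\chi$.
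\end{enumerate}
Let $\Gamma=L_\theta(1+\|L\|_{L^2(\gamma)})$. Then:
\begin{enumerate}
\item[(a)] $\phi(x)=\E\,\Phi(x,\xi)$ with $\xi\sim\gamma$, and $\phi$ is $\Gamma$-Lipschitz.
\item[(b)] For almost every $x$ in the interior of $X$, we have $\nabla\phi(x)=\E\,\nabla_x\Phi(x,\xi)$ and $\E\|\nabla_x\Phi(x,\xi)\|^2\le\Gamma^2$.
\item[(c)] Let $\xi_1,\dots,\xi_q\sim\gamma$ be independent, and let $\hat x$ be a measurable minimizer over $X$ of $\phi_q:=\frac1q\sum_j\Phi(\cdot,\xi_j)$. With a universal constant $c_1$,
\[
\E\,\phi(\hat x)-\min_X\phi\le c_1\,\Gamma\,\diam(X)\sqrt{n/q}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:constant} and \ref{thm:bilevel}, $\Phi(\cdot,\xi)$ is Lipschitz with constant $\Gamma_\xi:=L_\theta(1+L(\xi))$, and $\E\,\Gamma_\xi^2\le\Gamma^2$. By Proposition~\ref{prop:basic}, $\Phi$ is jointly continuous and (a) holds. Part (b) follows from Rademacher's theorem, Fubini's theorem and dominated convergence.

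For (c), let $x^*$ minimize $\phi$. The excess $\phi(\hat x)-\phi(x^*)$ is at most the supremum over $x$ of $(\phi-\phi_q)(x)-(\phi-\phi_q)(x^*)$. Symmetrize with random signs and condition on the seeds. The resulting process has subgaussian increments for the metric $q^{-1}(\sum_j\Gamma_{\xi_j}^2)^{1/2}\|x-x'\|$. Dudley's entropy bound \cite[Section 8.1]{Ve}, with the covering numbers of a ball of $\R^n$, gives the claim.
\end{proof}

\begin{remark}
If $[A\ B]$ is totally unimodular, Cramer's rule shows that $B_I^{-1}A_I$ has entries in $\{0,\pm1\}$, so $\chi\le\sqrt{mn}$. An expected error of $\varepsilon$ in (c) is then guaranteed with a number of seeds of order
\[
L_\theta^2\,\diam(X)^2\,n^2m^3\log(2m)\,\varepsilon^{-2}.
\]
This bounds the sample size only. The sampled problem is in general nonconvex.
\end{remark}

\begin{remark}
Case 1 applies locally to approximate solutions of a convex lower level under the assumptions of \cite[Theorem 5.1]{CFSS}, whose proof shows that $S$ is locally Lipschitz with full-dimensional values. For a belief with a positive Lipschitz density $h(x,y)$, in the sense of \cite{CFSS}, the objective is the quotient of the neutral expectations of $h\theta$ and $h$. Both can be written with the same seed.
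\end{remark}

\section{Conclusion and open questions}\label{sec:conclusion}

For Lipschitz convex supports of constant dimension with controlled inradius, and for bounded linear lower levels, the dependence on the decision in \eqref{eq:problem} can be moved from the measure to the integrand. Lipschitz continuity is kept for every seed, with explicit constants.

We do not know the optimal dependence on $m$ in either theorem. In particular, we do not know whether some parametrization satisfies Theorem~\ref{thm:poly} with a universal constant in place of $\kappa(\xi)$. Also, evaluating $T_K$ requires integrating \eqref{eq:flow}, whose drift is the mean of a truncated Gaussian. Proposition~\ref{prop:basic}(a) controls the effect of stopping at a finite time, but we have not analyzed how numerical errors in the drift affect the gradients of Corollary~\ref{cor:saa}.

\begin{thebibliography}{99}

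\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{AF} J.-P. Aubin and H. Frankowska. \emph{Set-Valued Analysis}. Birkh\"auser, 1990.

\bibitem{BP} R. E. Barlow and F. Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.

\bibitem{BT} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139:165--170, 1990.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.

\bibitem{BI} D. C. Brydges and J. Z. Imbrie. Branched polymers and dimensional reduction. \emph{Ann. of Math.} 158:1019--1039, 2003.

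\bibitem{CEP} S. Chewi, K. Eichinger and A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383, 2026.

\bibitem{CPZ} S. Chewi, A.-A. Pooladian and M. S. Zhang. Stability of the Kim--Milman flow map. arXiv:2511.01154, 2025.

\bibitem{CFSS} J. Cotrina, G. Flores, D. Salas and A. Svensson. Lipschitz continuity of expected value under decision-dependent uncertainty with moving support. arXiv preprint, 2025.

\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35:31--62, 1991.

\bibitem{Im} J. Z. Imbrie. Dimensional reduction and crossover to mean-field behavior for branched polymers. arXiv:math-ph/0303015, 2003.

\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354:827--862, 2012.

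\bibitem{MM} L. Mallozzi and J. Morgan. Hierarchical systems with weighted reaction set. In \emph{Nonlinear Optimization and Applications}, 271--282. Springer, 1996.

\bibitem{MS} D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2327, 269--290. Springer, 2023.

\bibitem{SS} D. Salas and A. Svensson. Existence of solutions for deterministic bilevel games under a general Bayesian approach. \emph{SIAM J. Optim.} 33:2311--2340, 2023.

\bibitem{VY} S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.} 74:79--120, 1996.

\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WCS} M. Wang, P. Chakraborty and U. V. Shanbhag. Complexity guarantees for zeroth-order methods via exponentially-shifted Gaussian smoothing: mitigating dimension-dependence and incorporating decision-dependence. arXiv:2604.15525, 2026.

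\end{thebibliography}
\end{document}
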